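# Model-Free Output Tracking and Internal Damping of Generic Single-Actuator Mechanisms via Amplitude-Modulated Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model-free tracking for mechanical systems whose internal dynamics may be unstable. The plant has one actuated coordinate, which is the output, and any number of passive revolute joints. Its inertia matrix, control direction and applied forces are unknown. The forces grow subquadratically in the velocity, and only noise-free samples of the squared tracking error are measured. We show that one dither can both track the reference and damp the passive joints, if its amplitude is modulated by the size of the ripple that it causes. For a generic inertia matrix and any bounded reference with two bounded derivatives, an explicit controller achieves semiglobal practical exponential tracking with tolerance $\delta$, a velocity bound independent of $\delta$, and an input of size $O(1/\delta)$. For locally Lipschitz forces, this input order is optimal whenever exact tracking makes the internal motion unbounded. For real-analytic inertia matrices, a second amplitude law replaces genericity by a necessary and sufficient condition for such tracking under all admissible forces. As an application, an unknown planar chain with any number of links, started near the upright position, is held upside down despite negative friction while its base tracks the reference.

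## 1 Introduction

A fast dither can play two roles in a control loop. In vibrational control it creates an averaged force, as in Kapitza's pendulum [1,2]. In extremum seeking it reveals the direction in which an unknown plant should be driven [3]. Wang, Tan and Pu [4] recently used the second role to track time-varying references from the squared error alone. Their theorem requires relative degree one and a Lyapunov condition on the internal dynamics. They show numerically that the dither can also stabilise unstable internal dynamics, and they leave a theory of this effect, as well as higher relative degree, open. They also point to a conflict: stabilisation may need a large dither, while accuracy needs a small one.

Existing methods do not close this gap. Funnel control assumes bounded-input bounded-output internal dynamics [5]. Stable inversion [6] and output redefinition [7] handle unstable internal dynamics but use a model of them. For mechanical systems, the averaged potential [8,9] and the theory of moving constraints [10] describe the forces that vibration can create. A vibration of fixed amplitude creates a conservative force, so convergence has to come from friction or from feedback. Amplitude modulation has been used with the passive joint measured [11]. Extremum seeking for mechanical systems [12,13] optimises a measured function of the configuration, whereas the cost in [4] does not depend on the internal state.

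This paper resolves the conflict for mechanisms with one actuator and a collocated position output. These plants have relative degree two, so the vibrational force depends on the velocity amplitude of the dither and the error on its position amplitude. The frequency separates the two. The main observation is that *the vibrational potential is proportional to the magnitude of the input–output gain, which the same dither measures*. A controller can therefore tell when the passive joints are climbing the potential, although it knows neither their state nor their number. Raising the amplitude at those times removes energy from them. The contributions are:

1. An explicit controller that tracks, with no stability assumption on the internal dynamics, for generic inertia matrices and all subquadratic forces (Theorem 1). It also holds the passive joints near a local maximum of the apparent inertia if they start in its well (Theorem 2).
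2. A lower bound showing that its input has the optimal order when the forces are locally Lipschitz and exact tracking gives unbounded internal motion (Proposition 2).
3. For analytic inertia matrices, an exact criterion for solvability under all such forces. Where it fails, full knowledge of the model and state does not help (Theorem 3).

Several ingredients come from elsewhere. Reading a gain from a ripple is the virtual measurement of [14]. The damping argument is of Jurdjevic–Quinn type [15], and it resembles parametric feedback cooling in optical traps [16], where the particle's position is measured. The sign-free estimator uses the counting argument of real phase retrieval [17].

**Notation:** $\mathbb T^d$ is the $d$-torus. A dot denotes $d/dt$, and a prime denotes the derivative with respect to the scaled time $\tau$. Solutions are understood in the Carathéodory sense, and statements hold for every maximal solution. The initial time is $0$ without loss of generality.

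## 2 Problem Setting

Let $q=(y,\eta)\in\mathbb R\times\mathbb T^d$ and consider

$$
\frac{d}{dt}\bigl(M(q)\dot q\bigr)-\tfrac12\partial_q\bigl(\dot q^\top M(q)\dot q\bigr)=F(t,q,\dot q)+\begin{bmatrix}gu\\0\end{bmatrix}.\tag{1}
$$

The actuated coordinate $y$ is the output, and $\eta$ contains the passive angles. The inertia matrix $M$ is $C^\infty$ and positive definite, and $g\ne0$ is constant. The quantities $M$, $F=(F_y,F_\eta)$, $g$ and $d$ are unknown. The controller receives only samples of

$$J(t)=e(t)^2,\qquad e=y-y_d.\tag{2}$$

**Assumption 1.** $F$ is measurable in $t$ and continuous in $(q,\dot q)$. For each $Y>0$, the function
$$f_Y(r)=\sup\{|F(t,q,\dot q)|:t\ge0,\ |y|\le Y,\ |\dot q|\le r\}$$
is finite, and $f_Y(r)/r^2\to0$ as $r\to\infty$. △

**Remark 1.** Gravity, non-conservative positional forces, bounded disturbances and viscous friction of either sign are allowed. The internal velocity may thus grow exponentially under exact tracking.

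**Assumption 2.** The reference $y_d$ is $C^1$ with a Lipschitz derivative. Moreover, $|y_d|\le R$ and $|\dot y_d|,|\ddot y_d|\le D$ almost everywhere. △

Partition $M$ according to $(y,\eta)$ and define

$$
\begin{gathered}
Q=M_{22}^{-1},\qquad A=QM_{21},\qquad S=M_{11}-M_{12}QM_{21},\qquad b=g/S,\\
p=M_{21}\dot y+M_{22}\dot\eta,\qquad K(q,p)=\tfrac12p^\top Qp.
\end{gathered}
$$

We call $S>0$ the *apparent inertia*. The kinetic energy is $\frac12S\dot y^2+K$. Routh's equations, with Routhian $K-\dot y\,p^\top A-\frac12S\dot y^2$, give

$$
\begin{aligned}
\ddot y&=\ell(t,q,\dot q)+b(q)u,\\
\dot\eta&=Qp-A\dot y,\\
\dot p&=-\partial_\eta K+\dot y\,\partial_\eta(p^\top A)+\tfrac12\dot y^2\partial_\eta S+F_\eta ,
\end{aligned}\tag{3}
$$

where $\ell$ is bounded on bounded sets of states, uniformly in $t$. The *vibrational potential* is

$$U=\frac{g^2}{2S}=\frac{|g|}2\,|b|,\qquad\text{so that}\quad\partial_\eta U=-\tfrac12b^2\partial_\eta S.\tag{4}$$

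Under a strong dither, the passive joints will follow the *vibrational system*

$$y'=0,\qquad\eta'=Q\xi,\qquad\xi'=-\partial_\eta K(q,\xi)-\alpha\,\partial_\eta U.\tag{5}$$

Here $\xi$ is a scaled momentum and $\alpha\ge0$ is the dither intensity. Along (5), $K'=-\alpha U'$.

**Assumption 3.** Every solution of (5) on $[0,\infty)$ with $\alpha\equiv1$ along which $U$ is constant is an equilibrium. △

This is a condition on $M$ alone, since changing $g$ only rescales time and momentum.

**Proposition 1.** For each $d$, Assumption 3 holds on a residual, and hence dense, set of inertia matrices in the Whitney $C^\infty$ topology. □

**Proof:** See Appendix E.

**Remark 2.** For $d=1$, Assumption 3 says that $S(y,\cdot)$ is non-constant for every $y$. Indeed, a moving solution with constant $U$ has constant $K>0$, so it covers the circle.

**Control objective.** Given $\Delta,\rho>0$, we seek a bound $B$ and, for each $\delta>0$, a controller such that $|y(0)|+|\dot q(0)|\le\Delta$ implies

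$$|e(t)|\le \mathrm e^{-\rho t}|e(0)|+\delta,\qquad|\dot q(t)|\le B,\qquad t\ge0.\tag{6}$$

The error estimate is that of [4]. We require in addition that $B$ does not depend on $\delta$.

## 3 Main Result

We first give the controller and its guarantees. We then determine which analytic inertia matrices admit (6).

### 3.1 Controller Design

The design parameters are the rate $\rho$, the dither strength $\kappa$ and the frequency $\omega$. Put $h=2\pi/\omega$ and $t_j=jh$. On $[t_j,t_{j+1})$, apply

$$u=a_j\omega\cos\omega t-\frac\omega\kappa\,\hat b_j\hat\sigma_j,\qquad a_j=\kappa\sqrt{2\alpha_j},\tag{7}$$

starting with $\hat b_0=\hat\sigma_0=0$.

In each period, record $J_i=J(t_j+\theta_i/\omega)$ at the five phases $\theta_i=2\pi i/5$, $i=0,\dots,4$. With $\phi_i=(1,\theta_i,1-\cos\theta_i)^\top$, set

$$
\hat\zeta\in\arg\min_{\zeta\in\mathbb R^3}\sum_{i=0}^4\bigl(|\phi_i^\top\zeta|-\sqrt{J_i}\bigr)^2,\qquad
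\hat b_{j+1}=\frac{\omega\hat\zeta_3}{a_j},\qquad
\hat\sigma_{j+1}=\omega\hat\zeta_2+\rho\hat\zeta_1.\tag{8}
$$

The minimisation reduces to sixteen linear least-squares problems, and any minimiser may be used. Up to a common unknown sign, $\hat b$ estimates $b$ and $\hat\sigma$ estimates the ripple-free part of $\dot e+\rho e$. That sign cancels in (7). As in [4], the resulting feedback is proportional to $b^2$.

The *amplitude law* is $\alpha_0=1$, $w(t_1)=|\hat b_1|$ and, for $j\ge1$,

$$\dot w=\kappa\bigl(|\hat b_j|-w\bigr)\ \text{ on }[t_j,t_{j+1}),\qquad\alpha_j=1+\tfrac12\tanh\bigl(|\hat b_j|-w(t_j)\bigr).\tag{9}$$

In the variables $\tau=\kappa t$ and $\xi=p/\kappa$, the averaged internal motion is (5) with

$$w'=z,\qquad\alpha=1+\tfrac12\tanh z,\qquad z=|b|-w.\tag{10}$$

By (4), the terms containing $|b|'$ cancel in the derivative of the following storage function:

$$V=K(q,\xi)+U+\frac{|g|}4\ln\cosh z,\qquad V'=-\frac{|g|}4\,z\tanh z\le0.\tag{11}$$

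The law (9) is therefore dissipative for every inertia matrix.

### 3.2 Tracking Guarantee

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\Delta,\rho,\varepsilon>0$. There is $\kappa^*$ such that for each $\kappa\ge\kappa^*$ there are $C$ and $\omega^*$ with the following property. For all $\omega\ge\omega^*$, every solution of (1), (7)–(9) with $|y(0)|+|\dot q(0)|\le\Delta$ is forward complete and satisfies

$$|e(t)|\le \mathrm e^{-\rho t}|e(0)|+\frac C\omega,\qquad|\dot q(t)|\le C,\qquad|u(t)|\le C\omega,\qquad t\ge0.\tag{12}$$

Moreover, in every time interval of unit length, $|p|/\kappa+|\partial_\eta S|\le\varepsilon$ outside a set of measure at most $\varepsilon$. □

Taking $\omega=\max\{\omega^*,C/\delta\}$ gives (6), with an input of size $O(1/\delta)$.

To hold the passive joints at a particular configuration, we use the following notion. Let $\eta^*:\mathbb R\to\mathbb T^d$ be continuous and put $U_*(y,\eta)=U(y,\eta)-U(y,\eta^*(y))$. An open set $\mathcal O\subset\mathbb R\times\mathbb T^d$ is a *well* of depth $c>0$ about $\eta^*$ if:

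- $0\le U_*<c$ on $\mathcal O$, and $U_*=c$ on $\partial\mathcal O$;
- the zeros of $\partial_\eta U$ in $\mathcal O$ are exactly the points $(y,\eta^*(y))$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $\mathcal O$ be a well of depth $c$, and suppose Assumption 3 holds for the solutions that start in $\mathcal O$ with $K+U_*<c$. Let $\mathcal O_0\subset\mathcal O$ be compact and let $\Delta,\rho,\varepsilon>0$. With the same order of parameter choices as in Theorem 1, every solution of (1), (7)–(9) with $q(0)\in\mathcal O_0$ and $|y(0)|+|\dot q(0)|\le\Delta$ is forward complete, stays in $\mathcal O$, and satisfies (12) and

$$\operatorname{dist}\bigl(\eta(t),\eta^*(y(t))\bigr)\le\varepsilon,\qquad t\ge\varepsilon.\qquad\square$$

**Proof:** Both theorems are proved in Appendix A.

The next result concerns arbitrary inputs. It shows that any fixed departure from the zero dynamics requires an input of order $1/\delta$.

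**Proposition 2.** Suppose Assumptions 1 and 2 hold and $F$ is locally Lipschitz in $(q,\dot q)$, uniformly in $t$. Let $(\eta_0,p_0)$ solve the last two equations of (3) on $[0,T]$ with $y\equiv y_d$. For each $B$ there is $C$ such that every trajectory of (1) with the same initial $(\eta,p)$, and with $|e|\le\delta\le1$ and $|\dot q|\le B$ on $[0,T]$, satisfies

$$\max_{[0,T]}|(\eta,p)-(\eta_0,p_0)|^2\le C\delta\Bigl(1+\int_0^T|u|\,dt\Bigr).\qquad\square$$

**Proof:** See Appendix E.

Suppose that $p_0$ is unbounded on its maximal interval and $e(0)=0$. Since (6) bounds $p$, the left-hand side is at least $1$ for some $T$ independent of $\delta$. Hence $\int_0^T|u|\,dt\ge1/(C\delta)-1$ for every controller that achieves (6).

**Remark 3.** The thresholds in the theorems depend on the plant and are not explicit. The velocity bound is of order $\kappa$, so it may grow as $\varepsilon$ decreases. The analysis treats the samples as exact and the model (1) as valid at the dither frequency.

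### 3.3 An Exact Criterion

Assumption 3 is sufficient for (6), but we do not claim that it is necessary when $d\ge2$. The exact condition is the following.

**Definition 1.** $M$ is *brakeable* if, from every initial state of (5), the infimum of $K(\tau)$ over all $\tau\ge0$ and all bounded measurable $\alpha\ge0$ is zero.

To cover every brakeable analytic plant, we keep (7), (8) and replace (9). We use the following result.

**Universal input theorem** (Sontag and Wang [18]). There is a $C^\infty$ function $\alpha^\circ$ on $[0,1]$ with the following property. For every real-analytic single-input control-affine system with an analytic output, two initial states that give the same output under $\alpha^\circ$ give the same output under every bounded input.

An invertible affine change of the input preserves this property, so we take $1\le\alpha^\circ\le2$.

For an integer $n\ge2$, let $\mathcal M_n$ be the set of *models* $(\tilde Q,\beta,\gamma,\tilde\eta,\tilde\xi)$ on tori of dimension at most $n$ such that:

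- the symmetric matrix $\tilde Q(\eta)\succeq I/n$ and the real function $\beta(\eta)$ extend holomorphically to $|\operatorname{Im}\eta|<1/n$, with norm at most $n$ there;
- $0\le\gamma\le n$ and $|\tilde\xi|\le n$.

A model defines the system (5) with $Q=\tilde Q$ and $U=\gamma\beta$, initial state $(\tilde\eta,\tilde\xi)$ and output $\beta$. Let $\mathcal A_n$ be the set of inputs that equal $\alpha^\circ$ on $[0,1)$ and are $n$-Lipschitz, with values in $[1/n,n]$, on $[1,1+n]$. The *work* of such an input on a model is $\mathcal W=\int_0^{1+n}\alpha\beta'\,d\tau$.

The *planning law* divides the $\tau$-axis into epochs of length $1+n$. In each epoch it does the following.

1. Apply $\alpha^\circ$ for one unit of time.
2. Select a model in $\mathcal M_n$ whose output is closest in $L^1$ to the record of $|\hat b|$ over that unit.
3. Finish the epoch with an input in $\mathcal A_n$ that maximises the work on this model.

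In (7), $\alpha_j$ is the value of the resulting input at $\tau=\kappa t_j$. Both optima exist, because $\mathcal M_n$ and $\mathcal A_n$ are compact by the theorems of Montel and Arzelà–Ascoli.

**Theorem 3.** For real-analytic $M$, the following are equivalent.

(i) $M$ is brakeable.

(ii) For all $F$ and $y_d$ satisfying Assumptions 1 and 2, every $\rho>0$ and every initial state, there is $B$ such that for each $\delta>0$ some locally bounded input achieves (6).

(iii) For all such $F$ and $y_d$ and all $\Delta,\rho>0$, the controller (7), (8) with the planning law achieves (12) whenever $|y(0)|+|\dot q(0)|\le\Delta$. Here $n$, $\kappa$ and $\omega$ are taken sufficiently large in this order, and $C$ is independent of $\omega$.

The implication (ii)⇒(i) also holds for smooth $M$. □

**Proof:** See Appendix D.

**Remark 4.** If $M$ is independent of one passive angle, then (5) conserves the conjugate momentum and (i) fails. It also fails if $S(y,\cdot)$ is constant for some $y$. For $d=1$, Remark 2 therefore shows that the explicit law (9) covers every smooth $M$ satisfying (ii). The planning law serves to prove existence and is not proposed for implementation.

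## 4 Illustrative Examples

In both examples a carriage of mass $m_0>0$ moves on a vertical track with height $y$. It carries $d$ massless planar links of lengths $l_i$, with point masses $m_i$ at their ends. Angles are measured from the upward vertical. Gravity acts, and the joints may have viscous friction of either sign. We verify the hypotheses for all positive parameter values.

### 4.1 Pendula on a Common Carriage

If every link is hinged to the carriage, then
$$M_{22}=\operatorname{diag}(m_il_i^2),\qquad S=m_0+\sum_{i=1}^dm_i\cos^2\eta_i.$$
Along a solution of (5) with $\alpha\equiv1$ and constant $U$, we have $\eta_i''=-c_i\sin2\eta_i$ with constants $c_i=b^2/(2l_i^2)>0$. Thus $x_i=\cos2\eta_i$ satisfies
$$(x_i')^2=4(1-x_i^2)(c_ix_i+E_i)$$
for some constants $E_i$.

A non-constant $x_i$ equals a constant minus $\wp/c_i$, where $\wp$ is a translate of a possibly degenerate Weierstrass function. It is therefore meromorphic on $\mathbb C$ and has a pole. At each pole $\tau_0$ its leading term is $-c_i^{-1}(\tau-\tau_0)^{-2}$. These coefficients are all negative, so the poles cannot cancel in the constant function $\sum m_ix_i$. Hence all $x_i$ are constant, and Assumption 3 holds.

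Theorem 1 applies from every initial configuration. Theorem 2 applies with $\eta^*=0$ and the well
$$\Bigl\{|\eta_i|<\pi/2\text{ for all }i,\quad\sum_{i=1}^dm_i\sin^2\eta_i<\min_{1\le i\le d}m_i\Bigr\}.$$
All the pendula are then held near upright during tracking, even if they are identical. In the linearisation at that position, none of them is controllable from $u$ or observable from $y$.

### 4.2 An Inverted Chain

Now let the links be hinged in series. Put $\Lambda=\operatorname{diag}\bigl(l_i\sum_{j\ge i}m_j\bigr)$ and $Q_0=M_{22}(0)^{-1}$. Then $M_{21}=-\Lambda(\sin\eta_i)_i$, and
$$U=U(0)+\tfrac12b(0)^2\,\eta^\top\Lambda Q_0\Lambda\,\eta+O(|\eta|^4).$$
So there are wells about $\eta^*=0$ of every small depth. The linearisation of (5) with $\alpha\equiv1$ is $\eta''=-b(0)^2(Q_0\Lambda)^2\eta$.

We have $M_{22}(0)=P^\top\operatorname{diag}(m_j)P$, where $P_{ji}=l_i$ for $i\le j$ and $P_{ji}=0$ otherwise. Since $P^{-1}$ is bidiagonal, $Q_0$ is tridiagonal, with off-diagonal entries $-1/(m_il_il_{i+1})\ne0$. The positive definite Jacobi matrix $\Lambda^{1/2}Q_0\Lambda^{1/2}$ has simple eigenvalues. The linearised frequencies $\Omega_i$ are therefore distinct.

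Suppose that moving solutions with constant $U$ existed in arbitrarily shallow wells. Divide $(\eta,\xi)$ by $\sqrt{K+U_*}$ and pass to a limit. This gives a non-zero linearised motion with constant potential energy $\sum E_i\cos^2(\Omega_i\tau+\psi_i)$. Distinct frequencies force all $E_i=0$, a contradiction.

Theorem 2 thus applies in a sufficiently shallow well, for any $d$ and any prescribed bound on the initial velocities. Acheson [19] proved that open-loop vibration makes such a chain linearly stable. Here the nonlinear chain is brought to an arbitrarily small neighbourhood of the vertical, even under negative friction, while its base tracks $y_d$.

## 5 Conclusion

For a single-actuator mechanism with a collocated output and passive revolute joints, a dither measures the potential that it creates. Feeding this measurement back to its amplitude replaces internal stability by a generic condition on the inertia matrix, for all subquadratic forces. The tracking tolerance remains arbitrary. For analytic inertia matrices, brakeability is the exact condition. Several actuators, non-collocated outputs and measurement noise remain to be treated.

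## Appendix A. Proof of Theorems 1 and 2

Lemma 1 controls the output as long as the internal momentum is bounded. Lemma 2 compares the internal motion with the vibrational system. Lemma 3 supplies the dissipation that closes the argument.

### A.1 Tracking and Averaging Estimates

Suppose Assumptions 1 and 2 hold. Fix $\Delta$, $\rho$, $n\ge2$ and $L\ge1$, and put $Y=\Delta+2R+1$. Consider (1), (7), (8) with any sequence $\alpha_j\in[1/n,n]$ and with $|y(0)|+|\dot q(0)|\le\Delta$. For the law (9), take $n=2$. An interval $[0,t^*]$ is *admissible* if the solution exists on it and $|\xi|\le L$ there, where $\xi=p/\kappa$.

Constants denoted by $C_0$ are independent of $\kappa$ and $\omega$. Constants denoted by $C$, and those in $O(\cdot)$, may depend on $\kappa$ but not on $\omega$. All are uniform in the solution, the sequence $\alpha_j$ and $t^*$. "For large parameters" means for all sufficiently large $\kappa$ and then all sufficiently large $\omega$.

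On $[t_j,t_{j+1})$, write $\alpha=\alpha_j$, $\hat b=\hat b_j$, $s=a_j\sin\omega t$ and $\nu=\dot y-bs$.

**Lemma 1.** For large parameters, on every admissible interval,

$$|y|<Y,\quad|\nu|\le C_0,\quad|\dot q|\le C_0\kappa,\quad|u|\le C\omega,\quad|e(t)-\mathrm e^{-\rho t}e(0)|\le Ch.\tag{A.1}$$

Moreover, there is $\lambda\in(0,1)$, independent of $\omega$, such that in period $j\ge1$,

$$\bigl||\hat b|-|b|\bigr|\le C(\lambda^j+h).\tag{A.2}$$

For $j=1$ the bound improves to $Ch$. □

The proof is in Appendix B. We record two consequences.

First, suppose that $|\xi|<L$ on every admissible interval. Then (A.1) excludes finite escape, and every admissible interval extends to a longer one. The solution is therefore forward complete and satisfies (12).

Second, (3) gives $|\dot p|\le C$. Hence, under (9),

$$|q-q(0)|\le Ch\ \text{ and }\ |\xi|\le C_0/\kappa+Ch\ \text{ on }[0,t_1],\qquad|z(t_1)|\le Ch.\tag{A.3}$$

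A *window* is an interval $[\tau_1,\tau_2]\subset[0,\kappa t^*]$ of scaled time, where $[0,t^*]$ is admissible.

**Lemma 2.** Let $T>0$ and $\epsilon_1\in(0,1)$. For large parameters, the following hold on every window of length at most $T$.

(a) $(y,\eta,\xi)$ stays within $\epsilon_1$ of the solution of (5) with the same state at $\tau_1$ and the same input $\alpha$. Also, $\int_{\tau_1}^{\tau_2}\bigl||\hat b|-|b|\bigr|\,d\tau\le\epsilon_1$.

(b) If (9) is used and $\tau_1\ge\kappa h$, then $(y,\eta,\xi,w)$ stays within $\epsilon_1$ of the solution of (5), (10) with the same state at $\tau_1$. □

The proof is in Appendix C.

### A.2 Stability Guarantees

All sets below lie in $\{|y|\le Y\}$, where $V$ is proper. A *rest state* is one with $\xi=0$, $\partial_\eta U=0$ and $z=0$.

**Lemma 3.** Let $\mathcal K$ be a compact set without rest states, and suppose Assumption 3 holds for the solutions starting from its points. There are $T,\vartheta>0$ such that every solution of (5), (10) starting in $\mathcal K$ satisfies $V(T)\le V(0)-2\vartheta$. □

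**Proof:** If $V$ is constant on $[0,\infty)$, then $z\equiv0$ by (11). Thus $w$ and $|b|$ are constant and $\alpha\equiv1$. By (4) and Assumption 3, the initial state is a rest state. So $V$ decreases strictly in finite time from each point of $\mathcal K$. Continuous dependence, a finite subcover and the monotonicity of $V$ give uniform $T$ and $\vartheta$. ∎

**Proof of Theorem 1:** Let $v=\max_{|y|\le Y}U$, and choose $L$ so that $V\le v+3$ implies $|\xi|<L$. Rest states have $V\le v$, so Lemma 3 applies to $\mathcal K=\{v+1\le V\le v+2\}$. We may take $\vartheta\le1$.

Consider a window of length at most $T$ that starts at $\tau_1\ge\kappa h$ with $V\le v+3$. By Lemma 2(b) and uniform continuity, the actual and averaged values of $V$ differ on it by at most $\vartheta$, for large parameters.

If the window starts with $V\le v+2$, it follows that $V\le v+3$ throughout. If it also has length $T$, it ends with $V\le v+2$. Indeed, $V$ falls by at least $\vartheta$ when the window starts in $\mathcal K$, and otherwise it ends below $v+1+\vartheta$.

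By (A.3), $V\le v+1$ at $t_1$. Induction over consecutive windows gives $V\le v+3$ after $t_1$, and $|\xi|<L$, on every admissible interval. This proves forward completeness and (12).

For the last assertion, apply Lemma 3 to
$$\mathcal K_1=\{V\le v+3,\ |\xi|+|\partial_\eta S|\ge\varepsilon\}$$
to obtain $T_1$ and $\vartheta_1$. For large parameters and all $\tau\ge\kappa h$, Lemma 2(b) gives
$$V(\tau+T_1)\le V(\tau)+\varepsilon\vartheta_1-2\vartheta_1\mathbf 1(\tau),$$
where $\mathbf 1(\tau)$ indicates that the state lies in $\mathcal K_1$. Integrate over a $\tau$-interval of length at most $\kappa$, and use $0\le V\le v+3$. The time spent in $\mathcal K_1$ during a unit $t$-interval, counting the first dither period in full, is at most
$$h+\frac\varepsilon2+\frac{T_1(v+3)}{2\vartheta_1\kappa}.$$
This is at most $\varepsilon$ for large parameters. ∎

**Proof of Theorem 2:** Put $V_*=V-U(y,\eta^*(y))$ and $\mathcal N_r=\{q\in\mathcal O,\ V_*\le r\}$. For $r<c$, the set $\mathcal N_r$ is compact and forward invariant under (5), (10), because $V_*\ge c$ over $\partial\mathcal O$. A zero of $U_*$ in $\mathcal O$ is a local minimum in $\eta$, so it has $\eta=\eta^*(y)$. Hence $\mathcal N_0$ is exactly the set of rest states over $\mathcal O$.

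Choose $0<c_1<c_2<c$ with $U_*<c_1$ on $\mathcal O_0$, and choose $L$ so that $|\xi|<L$ on $\mathcal N_{c_2}$. By compactness, there is $r\in(0,c_1/3)$ such that $\operatorname{dist}(\eta,\eta^*(y))\le\varepsilon$ on $\mathcal N_{3r}$. Apply Lemma 3 to $\mathcal N_{c_1}\cap\{V_*\ge r\}$, taking $\vartheta<\min\{r,c_2-c_1\}$.

For large parameters, (A.3) places the state in $\mathcal N_{c_1}$ at $t_1$. On a window of length at most $T$ that starts in $\mathcal N_{c_1}$, Lemma 2(b) gives $V_*\le V_*(\tau_1)+\vartheta<c_2$. Thus $q$ does not reach $\partial\mathcal O$, and $|\xi|<L$. At the end of a full window,
$$V_*(\tau_1+T)\le\max\{V_*(\tau_1)-\vartheta,\,2r\}.$$
Induction gives forward completeness and (12). After $N=\lceil c_1/\vartheta\rceil$ windows, the state remains in $\mathcal N_{3r}$. This takes time $h+NT/\kappa$, which is at most $\varepsilon$ for large parameters. ∎

## Appendix B. Proof of Lemma 1

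Put $\mu=2\pi/\kappa$ and $x_j=-\mu\hat b_j\hat\sigma_j$. The signal $s$ is continuous, and $u=\dot s+x_j/h$ in period $j$. Let $\sigma=\nu-\dot y_d+\rho e$. Then
$$|\sigma(0)|\le\Sigma:=\Delta+D+\rho(\Delta+R).$$

Let $[0,\bar t]$ be the largest initial part of the admissible interval on which $|y|\le Y$ and $|\sigma|\le\Sigma+3$. On it, $|\nu|\le C_0$, $|\dot q|\le C_0\kappa$ and $0<b_-\le|b|\le b_+$, with $b_\pm$ independent of $\kappa$. By (3),

$$\dot e=-\rho e+\sigma+bs,\qquad\dot\sigma=\frac{bx_j}h+\bigl(\ell-\dot bs-\ddot y_d+\rho\dot e\bigr)=\frac{bx_j}h+O(1).\tag{B.1}$$

Write $b_j$ and $\sigma_j$ for the values at $t_j$.

*Estimation error.* Suppose $t_{j+1}\le\bar t$ and $|x_j|\le1$. During period $j$, $b$ changes by at most $Ch$, and $\sigma$ and $\sigma-\rho e$ change by at most $b_+|x_j|+Ch$. Let $\zeta$ be the value of $(e,(\sigma-\rho e)/\omega,a_jb/\omega)$ at $t_j$. Integrating the first equation of (B.1) gives
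$$|e(t_j+\theta_i/\omega)-\phi_i^\top\zeta|\le\iota:=h(b_+|x_j|+Ch).$$
The cost in (8) is thus at most $5\iota^2$ at $\zeta$, and hence also at $\hat\zeta$. Therefore $\bigl||\phi_i^\top\hat\zeta|-|\phi_i^\top\zeta|\bigr|\le4\iota$ for each $i$. Among the five indices, three share a sign $\varsigma\in\{\pm1\}$ for which $|\phi_i^\top(\varsigma\hat\zeta-\zeta)|\le4\iota$.

Any three of the $\phi_i$ are linearly independent, because no three of the points $(i,\cos\theta_i)$ are collinear. Indeed, the slopes from $i=0$ to the later points are approximately $-0.69,-0.90,-0.60,-0.17$. Those from $i=1$ are $-1.12,-0.56,0$, and those from $i=2$ are $0,0.56$.

It follows that $|\varsigma\hat\zeta-\zeta|\le C_0\iota$. Since $\omega h=2\pi$ and $a_j\ge1$ for large $\kappa$,

$$|\varsigma\hat b_{j+1}-b_{j+1}|+|\varsigma\hat\sigma_{j+1}-\sigma_{j+1}|\le C_0|x_j|+Ch.\tag{B.2}$$

*Contraction.* Let $E_j=|\hat b_j\hat\sigma_j-b_j\sigma_j|$, so that $|x_j|\le\mu(E_j+b_+|\sigma_j|)$. By (B.1), $\sigma_{j+1}=\sigma_j+b_jx_j+O(h)$. For $\mu b_+^2\le1$, this and (B.2) give

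$$
\begin{aligned}
|\sigma_{j+1}|&\le(1-\mu b_-^2)|\sigma_j|+\mu b_+E_j+Ch,\\
E_{j+1}&\le C_0\mu(E_j+|\sigma_j|)+Ch.
\end{aligned}
$$

Set $Z_j=|\sigma_j|+\sqrt\mu\,E_j$ and $\lambda=1-\mu b_-^2/2$. For large $\kappa$,
$$Z_{j+1}\le(1-\mu b_-^2+C_0\mu^{3/2})|\sigma_j|+(b_+\sqrt\mu+C_0\mu)\sqrt\mu\,E_j+Ch\le\lambda Z_j+Ch.$$

Also, $x_0=0$, $Z_0\le\Sigma(1+b_+\sqrt\mu)\le\Sigma+1$ and $|x_j|\le C_0\sqrt\mu\,Z_j$. For large parameters, induction therefore gives, whenever $t_j\le\bar t$,

$$Z_j\le\lambda^jZ_0+Ch\le\Sigma+2,\qquad|x_j|\le\min\{1,1/(2b_+)\}.\tag{B.3}$$

Within period $j$, we have $|\sigma|\le|\sigma_j|+b_+|x_j|+Ch$. Hence $|\sigma|<\Sigma+3$ and $|\sigma|\le C(\lambda^j+h)$.

*Tracking error.* By (B.1),
$$e(t)-\mathrm e^{-\rho t}e(0)=\int_0^t\mathrm e^{-\rho(t-r)}(\sigma+bs)(r)\,dr.$$
The term containing $\sigma$ is at most $Ch\sum_j\lambda^j+Ch/\rho=O(h)$. The primitive of $s$ is $a_j(1-\cos\omega t)/\omega=O(h)$, and $\dot b=O(1)$. Integration by parts shows that the other term is also $O(h)$.

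Thus $|y|\le\Delta+2R+Ch<Y$. Both inequalities defining $\bar t$ are strict, so $\bar t=t^*$. The bound on $u$ follows from $|x_j|\le1$. Finally, (B.2) and (B.3) give (A.2), and $x_0=0$ gives the improvement for $j=1$. ∎

## Appendix C. Proof of Lemma 2

Constants may now depend on $T$. Put $\tilde s=s/\kappa$, and substitute $\dot y=\nu+bs$ in (3). By (4),

$$
\begin{aligned}
y'&=b\tilde s+\nu/\kappa,\\
\eta'&=Q\xi-Ab\tilde s-A\nu/\kappa,\\
\xi'&=-\partial_\eta K(q,\xi)-\tilde s^2\partial_\eta U+b\tilde s\,\partial_\eta(\xi^\top A)+\varrho,
\end{aligned}\tag{C.1}
$$

where
$$\varrho=\frac\nu\kappa\,\partial_\eta(\xi^\top A)+\Bigl(\frac{\nu b\tilde s}\kappa+\frac{\nu^2}{2\kappa^2}\Bigr)\partial_\eta S+\frac{F_\eta}{\kappa^2}.$$
By Lemma 1, the terms $\nu/\kappa$, $A\nu/\kappa$ and $\varrho$ are bounded by
$$\chi(\kappa)=C_0/\kappa+f_Y(C_0\kappa)/\kappa^2.$$
By Assumption 1, $\chi(\kappa)\to0$ as $\kappa\to\infty$.

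Both $\tilde s$ and $\tilde s^2-\alpha$ have zero mean over each dither period, so their primitives are $O(h)$. Their coefficients in (C.1) are smooth functions of $(q,\xi)$, and $(q,\xi)'$ is bounded. By integration by parts, these terms contribute $O(h)$ over any part of the window.

So $(y,\eta,\xi)$ satisfies the integral form of (5) with a remainder of at most $C_0\chi(\kappa)+Ch$. The vector field of (5) is $C_0$-Lipschitz on $\{|y|\le Y,\ |\xi|\le L+1\}$, uniformly in $\alpha\le n$. Gronwall's inequality bounds the distance between the two solutions by $C_0\chi(\kappa)+Ch$, as long as that distance is at most $1$. For large parameters this bound is below $\epsilon_1$, so it holds on the whole window. Summing (A.2) gives $\int\bigl||\hat b|-|b|\bigr|\,d\tau=O(h)$. This proves (a).

Under (9), $w$ stays in the convex hull of the bounded values $|\hat b_j|$, so it changes by $O(h)$ in each period. Hence $w'-z$ and $\alpha-1-\frac12\tanh z$ both have $L^1$ norm $O(h)$ on the window. The vector field of (5), (10) is $C_0$-Lipschitz on the same set, for all $w\in\mathbb R$. The same Gronwall argument proves (b). ∎

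## Appendix D. Proof of Theorem 3

**(iii)⇒(ii).** Take $B=C$ and $\omega\ge C/\delta$.

**(ii)⇒(i).** Fix a state $(y_0,\eta_0,\xi_0)$ of (5). Take $y_d\equiv y_0$ and $F=(0,p)$, which satisfies Assumption 1. Start the plant at $q=(y_0,\eta_0)$ with $\dot y=0$ and $p=\xi_0$.

By (ii), there is a sequence of trajectories with $|\dot q|\le B$ and $y\to y_0$ uniformly. By (3), their components $(\eta,p)$ are equi-Lipschitz. Along a subsequence, $(\eta,p)$ converges locally uniformly. Also, $\dot y\to0$ and $\dot y^2\to\varpi\ge0$ weakly-$*$ in $L^\infty$. Passing to the limit in the integral form of (3) gives
$$\dot\eta=Qp,\qquad\dot p=-\partial_\eta K-\frac\varpi{b^2}\,\partial_\eta U+p,$$
with $y=y_0$ and $p$ bounded.

Put $\xi=\mathrm e^{-t}p$ and $\tau=\mathrm e^t-1$. Since $K$ is quadratic in the momentum, $(\eta,\xi)$ solves (5) with the bounded input $\alpha=\mathrm e^{-2t}\varpi/b^2\ge0$. As $p$ is bounded, $\xi\to0$. Hence $M$ is brakeable. Analyticity was not used.

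**(i)⇒(iii).** Let $\mathcal B=\{(y,\eta,\xi):|y|\le Y,\ K\le1\}$. Each point of $\mathcal B$ defines the *true model* $(Q(y,\cdot),|b(y,\cdot)|,|g|/2,\eta,\xi)$. By analyticity and compactness, all true models lie in $\mathcal M_n$ for large $n$. For a true model,

$$K(1+n)=K(0)-\tfrac12|g|\,\mathcal W.\tag{D.1}$$

*Step 1: for large $n$, each true model has an input in $\mathcal A_n$ with $K(1+n)\le1/2$.* The states reached from $\mathcal B$ under $\alpha^\circ$ form a compact set. Fix one of them. By (i) and approximation in $L^1$, there are $T_0$ and a Lipschitz input $\alpha\ge0$ on $[0,\infty)$, vanishing after $T_0$, that gives $K(T_0)<1/4$.

The same inequality holds for the input $\alpha+1/n$, for all large $n$ and all nearby initial states. After $T_0$, this input conserves $K+U/n$, so $K\le1/2$ from then on if $n$ is large. It also meets the bounds defining $\mathcal A_n$ for large $n$. A finite subcover completes the step.

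Fix such an $n$. Since $|K'|\le C_0\sqrt K$ along (5), we may choose $L$ so that $|\xi|\le L-1$ on $[0,1+n]$ for all solutions that start in $\mathcal B$ and have $0\le\alpha\le n$.

*Step 2: there is $\epsilon_2>0$ such that, if two models in $\mathcal M_n$ have outputs under $\alpha^\circ$ within $\epsilon_2$ in $L^1$, then their works differ by at most $1/(4|g|)$ for every input in $\mathcal A_n$.* Otherwise, compactness and continuity give two models with equal outputs under $\alpha^\circ$ and different works for some input.

Form the product of these two systems. Add a constant state $\psi$, and take the output $\psi\beta_1+(1-\psi)\beta_2$. The initial states with $\psi=0$ and $\psi=1$ give the same output under $\alpha^\circ$. By the universal input theorem, $\beta_1=\beta_2$ under every input. The works then agree, a contradiction.

*Step 3: induction over epochs.* For large $\kappa$, the first epoch starts in $\mathcal B$. Consider any epoch that starts in $\mathcal B$. Sampling changes the planned input by $O(h)$ in $L^1$. For large parameters, Lemma 2(a) therefore gives $|\xi|<L$ throughout the epoch. It also places the record of $|\hat b|$ within $\epsilon_2/2$, in $L^1$, of the true model's output under $\alpha^\circ$.

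The output of the selected model is then within $\epsilon_2$ of the true one. By Step 2, the work of the selected input on the true model is within $1/(2|g|)$ of the maximum over $\mathcal A_n$. By Step 1 and (D.1), the true model ends the epoch with $K\le3/4$. By Lemma 2(a), the actual state ends it in $\mathcal B$.

The parameter thresholds are the same in every epoch. Hence $|\xi|<L$ on every admissible interval, and Lemma 1 gives forward completeness and (12). ∎

## Appendix E. Proof of Propositions 1 and 2

**Proof of Proposition 1:** The argument follows the jet-transversality approach of [20]. Fix $g$. The map $M\mapsto(U,Q,A)$ is a pointwise diffeomorphism onto $\{U>0,\ Q\succ0\}$, so these functions may be varied independently.

Let $N=2d+2$. For $1\le k\le N$, let $\Psi_k$ be the $k$th derivative of $U$ along (5) with $\alpha\equiv1$. It is a polynomial in $\xi$ and the $N$-jet of $(U,Q,A)$, of the form
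$$\Psi_k=\partial_\eta^kU[Q\xi,\dots,Q\xi]+(\text{terms with no derivative of }U\text{ of order}\ge k).$$
By this triangular structure, $(\Psi_1,\dots,\Psi_N)$ is a submersion wherever $\xi\ne0$. Its zero set there has codimension $N$.

Eliminating $\xi$ leaves a semialgebraic set of jets of codimension at least $N-d=d+2$. It is a finite union of submanifolds of at least this codimension. The configuration space has dimension $d+1$. By Thom's jet transversality theorem, the $N$-jet of $M$ avoids this set for a residual set of $M$. For such $M$, constant $U$ forces $\xi\equiv0$, so the solution is an equilibrium. ∎

**Proof of Proposition 2:** By (3), $|\ddot e|\le C(1+|u|)$. Integration by parts gives
$$\int_0^T\dot e^2\,dt=[e\dot e]_0^T-\int_0^Te\ddot e\,dt\le C\delta\Bigl(1+\int_0^T|u|\,dt\Bigr).$$
Both internal motions lie in a fixed compact set. On it, the last two right-hand sides of (3) are Lipschitz in $(y,\dot y,\eta,p)$. By Gronwall's inequality,
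$$\max_{[0,T]}|(\eta,p)-(\eta_0,p_0)|\le C\int_0^T(|e|+|\dot e|)\,dt.$$
Squaring, applying the Cauchy–Schwarz inequality and using $\delta^2\le\delta$ gives the claim. ∎
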